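# Selecting Features on the Fly: The Quadratic Price of No Preprocessing in Very High Dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sparse online learners choose their features without a preprocessing pass. We measure the cost of doing so by the *vocabulary*, the number of distinct features that a learner ever uses for prediction. After a preliminary pass, k features suffice to compete with the best k-sparse linear predictor. Without that pass, the required number is k² ln d, up to factors polylogarithmic in k. This holds when k and ln d are polynomially related, where d is the dimension, and the horizon is a suitable quasi-polynomial in k. The lower bound applies to noiseless regression, even with unlimited computation and nonlinear predictors. For d = k², it still excludes every vocabulary of size k·polylog(d). The upper bound holds for bounded Lipschitz losses on any sequence fixed in advance, and takes time exponential in k. For smooth Lipschitz convex losses we also give a randomized self-weighted truncation rule that runs in linear time. It attains the batch tradeoff between accuracy and sparsity given by Maurey sampling, up to logarithmic terms.**

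***Keywords*—Online Learning, Feature Selection, Self-weighted Truncation, Lower Bounds, Multiplicity Codes**

## I. Introduction

Sparse online learning aims to build a compact predictor while reading the data once. Truncated gradient [2], FOBOS [3] and Regularized Dual Averaging (RDA) [4] do so by setting small weights to zero. Oiwa, Matsushima and Nakagawa [1] observed that a common threshold discards rare but informative features. Their Self-weighted Truncated Dual Averaging (STDA) gives each feature its own threshold, so that useful features can be found without preprocessing.

The regret bounds of these methods concern a regularized objective. They do not say how many features get selected, so they leave a basic question open. How many more features does a learner need because it selects them on the fly?

Counting the nonzero weights in one round does not answer this. A learner can be sparse in every round and still cycle through all the features, each of which must then be available at prediction time. Preprocessing instead delivers one short list for the entire stream. We therefore count the features that are *ever* used, and call this number the vocabulary.

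Let d be the dimension, T the horizon, and k the sparsity of the comparator. The analogy with online set cover [5] suggests that a vocabulary of k·polylog(dT) should suffice. Our main result is that it does not. When k and ln d are polynomially related, a learner needs about **k² ln d** features, even on noiseless data, unless its loss is at least T divided by a quasi-polynomial in k (Theorem 3). In the other direction, O(k² ln(dT) ln²T) features always suffice for regret O(√(kT ln(dT))) on a fixed sequence of bounded Lipschitz losses (Theorem 2).

The price is much lower for a weaker benchmark. For smooth Lipschitz convex losses, batch sparsification by sampling is governed by a self-weighted L₁ norm of the kind used in [1]. A linear-time online algorithm attains the same bound up to logarithmic terms (Theorem 1).

The paper is arranged as follows.

- Section II defines the model.
- Section III develops two randomized truncation algorithms.
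- Section IV bounds their regret and vocabulary.
- Section V gives the lower bound and the resulting quadratic law.
- Section VI concludes. The theorems are proved in the Appendix.

### A. Related Work

Per-feature adaptation appears in AdaGrad [6] and in the informative truncation of Ma and Zheng [7]. Guarantees on the selected set are known under stochastic assumptions [8], [9]. We make no such assumptions.

Online sparse linear regression [10] limits the features observed in each round, but lets them change freely. Limiting the switches between experts does limit the vocabulary. However, optimal regret needs a number of switches that grows as √T [11]. We show that the number of *distinct* experts can be polylogarithmic in T. Memory-bounded expert algorithms [12], [13] limit the pool held at one time, which is a different quantity.

In the batch setting, Shalev-Shwartz, Srebro and Zhang [14] study the tradeoff between accuracy and sparsity, including Maurey's sampling argument. Approximating the sparsest solution of a linear system is computationally hard [15], [16]. We borrow from such reductions the encoding of labels by indicator variables. Our lower bound, however, is information-theoretic. It also uses the expansion of multiplicity codes, found by Kalev and Ta-Shma [17] following [18]. Lemma 2 is a variant of their theorem and uses their method.

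Our algorithms combine the Prod update [19], the insurance of a running maximum by Dawid et al. [20], and rounding with fixed random thresholds or exponential clocks [5], [21]. Algorithm 2 gives a fixed weight to a base learner, as in [22], and stacks learners at several scales, as in [12].

## II. Sparse Online Learning with a Vocabulary

Table I lists the notation.

**Table I. Notation**

| Symbol | Meaning |
|---|---|
| $x_{t,i}$ | value of feature $i$ in round $t$ |
| $S_t$ | features admitted by round $t$ |
| $R_T(u)$ | regret against the weight vector $u$ |
| $\mathcal U_k$ | vectors with at most $k$ nonzero entries and $L_1$ norm at most 1 |

A sequence of inputs $x_t\in[-1,1]^d$ and loss functions $\ell_t$ is fixed in advance. The learner knows $d$ and $T\ge2$, and may be randomized. Round $t$ has three steps.

1. The learner chooses a set of features $S_t\supseteq S_{t-1}$.
2. It sees the entries of $x_t$ in $S_t$ and outputs a real number $\hat y_t$.
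3. It suffers $\ell_t(\hat y_t)$, and then sees $\ell_t$ and all of $x_t$.

The *vocabulary* is $|S_T|$, and the regret is
$$R_T(u)=\sum_{t=1}^T\ell_t(\hat y_t)-\sum_{t=1}^T\ell_t(\langle u,x_t\rangle).$$

A linear learner with weights $w_t$ has $S_t=\bigcup_{\tau\le t}\operatorname{supp}(w_\tau)$. RDA and STDA fit this protocol. They keep a gradient sum for every feature, and predict with the features whose sums exceed a threshold.

We call a sequence *$k$-noiseless* if $\ell_t(\hat y)=(\hat y-y_t)^2/4$, where $y_t=\langle u,x_t\rangle$ for one $u\in\mathcal U_k$. On such a sequence, a preliminary pass with unlimited computation gives zero loss with vocabulary $k$.

## III. Randomized Self-weighted Truncation

### A. The Determinism Problem

No deterministic threshold can guarantee a small vocabulary together with small regret.

**Proposition 1.** *A deterministic learner whose vocabulary is always less than $d$ has loss at least $T/4$ on some 1-noiseless sequence.*

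*Proof.* Set $x_{t,i}=0$ for $i\in S_t$, which determines $\hat y_t$. Choose $y_t\in\{\pm1\}$ with $y_t\hat y_t\le0$, and set $x_{t,i}=y_t$ for $i\notin S_t$. Every round costs at least $1/4$, while any feature outside $S_T$ predicts perfectly. The sequence can be computed in advance by simulating the learner. □

### B. The Turnover Problem

Drawing a fresh sparse model in each round lets the vocabulary grow with $T$. We instead give each candidate one random threshold for the whole run. Its chance of ever being admitted then depends on the *largest* evidence that it has shown.

Accordingly, each candidate has a positive *evidence* $Z_t$, with $Z_0=1$, and a *record*
$$Z_t^*=\min\Big\{\bar Z,\ \max_{0\le\tau\le t}Z_\tau\Big\},\tag{1}$$
where $\bar Z\in[1,\infty]$ is a cap. In both algorithms, the mean weight of a candidate is proportional to $Z/\sqrt{Z^*}$. Such a weight earns an amount proportional to $\sqrt{Z^*}$ even if the evidence later collapses. These earnings pay for the admission.

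### C. A Linear-time Algorithm

Fix a price $\lambda\ge1$ per admitted feature, and put
$$L=\ln(8\lambda dT),\quad \epsilon=e^{-L},\quad \eta=\tfrac12\sqrt{L/\lambda},\quad B=\lambda\eta,\quad \bar Z=\epsilon^{-2}.$$

The *self-weight* $\rho_{t,i}$ is the least number $2^j\sqrt L$, with $j\ge1$ an integer, whose square exceeds $L+\sum_{\tau<t}x_{\tau,i}^2$. An *epoch* of feature $i$ is a maximal run of rounds with the same self-weight.

A *candidate* consists of a feature $i$, one of its epochs, and a sign $\sigma\in\{\pm1\}$. Its input is $a_t=\sigma x_{t,i}/\rho_{t,i}$ during the epoch, and $0$ otherwise. It has an independent threshold $\zeta$, uniform on $[0,1]$.

**Algorithm 1** (Randomized self-weighted truncation). In round $t$:

1. Give each candidate the weight and mean weight
$$W_t=B\,\frac{Z_{t-1}}{Z^*_{t-1}}\,\mathbf 1\Big[\zeta\le\epsilon\sqrt{Z^*_{t-1}}\Big],\qquad \bar W_t=B\epsilon\,\frac{Z_{t-1}}{\sqrt{Z^*_{t-1}}}.$$
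2. Let $w_{t,i}$ be the sum of $\sigma W_t/\rho_{t,i}$ over the two current candidates of feature $i$. Predict $\hat y_t=\langle w_t,x_t\rangle$.
3. After seeing $x_t$, compute $\bar y_t=\sum\bar W_ta_t$, summed over all candidates, and $g_t=\ell_t'(\bar y_t)$.
4. For each candidate, set $Z_t=Z_{t-1}(1+\eta\xi_t)$, where $\xi_t=-g_ta_t-Ba_t^2$. Update the record by (1).

A feature absent from $x_t$ contributes nothing and keeps its state. If thresholds are drawn on first use, a round therefore takes time linear in the number of nonzero entries of $x_t$.

### D. A Cascade over Sparse Models

To compete with the best $k$-sparse model, we take whole models as candidates. Consider $N\ge2$ experts with loss vectors $l_t\in[0,1]^N$, and put $\Lambda=4\ln N+6$.

Stage $j$ has rate $\eta_j=2^j/T$. Let $J$ be the largest index with $\eta_J\le\min\{1/2,\sqrt{(\ln N)/T}\}$. Every stage keeps its own evidence for each expert, with $\bar Z=\infty$.

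**Algorithm 2** (Truncation cascade). Draw independent standard exponential variables $E_1,\dots,E_N$ once. In round $t$:

1. Let $\pi_t^0$ be the point mass on expert 1. For $j=1,\dots,J$, set $\pi_t^j=\pi_t^{j-1}$ if stage $j$ is frozen. Otherwise set
$$z_{t,i}=\frac{Z_{t-1,i}}{N\sqrt{Z^*_{t-1,i}}},\qquad \pi_t^j=\frac{\pi_t^{j-1}+z_t}{1+\|z_t\|_1}.$$
2. Follow the expert that minimizes $E_i/\pi^J_{t,i}$. If this would bring the number of distinct experts above $6(1+J(\Lambda+2))\ln T$, follow a previously used expert instead.
3. In each unfrozen stage, set
$$Z_{t,i}=Z_{t-1,i}\big(1+\eta_j(\langle\pi_t^j,l_t\rangle-l_{t,i})\big).$$
Freeze the stage permanently once $\mu_t:=\frac1N\sum_i\sqrt{Z^*_{t,i}}$ exceeds $\Lambda+2$.

## IV. Regret and Vocabulary Analysis

Define the self-weighted norm
$$\|u\|_X=\sum_{i=1}^d|u_i|\Big(L+\sum_{t=1}^Tx_{t,i}^2\Big)^{1/2}.$$
A large weight on a rare feature is cheap in this norm.

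**Theorem 1.** *Let each $\ell_t:\mathbb R\to[0,\infty)$ be convex and 1-Lipschitz, with a 1-Lipschitz derivative and $\ell_t(0)\le1$. For every $u\in\mathbb R^d$, Algorithm 1 satisfies*
$$\mathbb E\big[R_T(u)+\lambda|S_T|\big]\le32\sqrt{\lambda L}\,\|u\|_X+1.$$

The logistic loss meets these conditions. For comparison, suppose that $u$ and the numbers $n_i=\sum_tx_{t,i}^2$ are known in advance. Maurey sampling keeps feature $i$ with probability $\min\{1,|u_i|\sqrt{n_i/(2\lambda)}\}$ and divides its weight by that probability. This gives the bound $\sqrt{2\lambda}\sum_i|u_i|\sqrt{n_i}$. Theorem 1 loses only a factor $O(\sqrt L)$ and the offset $L$ in the norm.

**Theorem 2.** *(a) On any fixed sequence of losses in $[0,1]$, Algorithm 2 follows $O(\ln N\ln^2T)$ distinct experts and has expected regret $O(\sqrt{T\ln N})$.*

*(b) Let $k\le d$, and let each $\ell_t:[-1,1]\to[0,1]$ be 1-Lipschitz. There is a learner with $k$-sparse weight vectors such that*
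$$|S_T|=O\big(k^2\ln(dT)\ln^2T\big),\qquad \max_{u\in\mathcal U_k}\mathbb E\,R_T(u)=O\big(\sqrt{kT\ln(dT)}\big).$$
*Its running time is $(dT)^{O(k)}$.*

Both theorems are proved in Appendix A.

## V. The Price of No Preprocessing

The learner of Theorem 2(b) admits about $k\ln d$ models and pays for $k$ features each time. One might hope to repair a refuted model by admitting only a few new features. The next theorem shows that this is impossible in general.

**Theorem 3.** *For every $c\ge1$ there are constants $C$ and $d_0$ with the following property. Let $d\ge d_0$, $(\ln d)^{1/c}\le k\le\sqrt d$ and $T\ge k\ln d$. Suppose that, on every $k$-noiseless sequence, a learner satisf$$\mathbb E|S_T|\le\frac{k\,\min\{k,(\ln d)^c\}\,\ln d}{(\ln\ln d)^C}.$$
Then on some $k$-noiseless sequence its expected loss is at least*
$$T\,k^{-2}\,e^{-C(\ln\ln d)^2}.$$

The learner may use unlimited time and memory, and may apply any function to the admitted features.

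**Corollary 1.** *For the loss $(\hat y-y_t)^2/4$ with $|y_t|\le1$, let $V^*$ be the least vocabulary that guarantees expected regret at most $T^{2/3}$ against $\mathcal U_k$. Fix $c\ge1$ and let $d\to\infty$.*

*(a) If $(\ln d)^{1/c}\le k\le(\ln d)^c$ and $T=\lceil e^{(\ln\ln d)^3}\rceil$, then*
$$\frac{k^2\ln d}{(\ln k)^{O(1)}}\le V^*\le k^2\ln d\,(\ln k)^{O(1)}.$$

*(b) If $d=k^2$ and $T=k^7$, then $V^*>k(\ln d)^c$ for all large $d$.*

*Proof.* In (a), Theorem 2 gives regret $T^{1/2+o(1)}$, while the loss in Theorem 3 is $T^{1-o(1)}$. In (b), the loss in Theorem 3 is $k^{5-o(1)}$, which exceeds $T^{2/3}$. □

Theorem 3 is proved in Appendix B. The proof constructs a linear system with two properties.

- It has a very large family of $k$-sparse solutions, indexed by multivariate polynomials. About $k\ln d$ successive hints can be given about a hidden solution, each of them unpredictable.
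- A small set $S$ of features supports only $O(|S|/k)$ linearly independent solutions, even approximately.

Each hint forces the learner to support one more independent solution. On average, this costs a constant multiple of $k$ features.

## VI. Conclusion

We determined the cost of selecting features without preprocessing when the sparsity is polynomially related to the logarithm of the dimension. At the horizon of Corollary 1(a), competing with the best $k$ features takes about $k^2\ln d$ features. For smooth Lipschitz convex losses, matching the self-weighted sampling bound costs only logarithmic terms and can be done in linear time.

Two questions remain. When $d$ is polynomial in $k$, we exclude every vocabulary of size $k\cdot\mathrm{polylog}(d)$, but we do not determine the exponent of $k$. It would also be useful to know which conditions on the inputs remove the quadratic price.

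## Appendix A: Regret Analysis

We first record the inequality of [20] in a capped form.

**Lemma 1.** *For any positive sequence with $Z_0=1$ and records given by (1),*
$$\sum_{t=1}^T\frac{Z_t-Z_{t-1}}{\sqrt{Z^*_{t-1}}}\ge\sqrt{Z_T^*}+\frac{Z_T}{\sqrt{Z_T^*}}-2.$$

*Proof.* The function $F(z,m)=\sqrt m+z/\sqrt m$ is nonincreasing in $m$ for $m\le z$. The record increases in round $t$ only if $Z_t^*\le Z_t$. Hence
$$F(Z_t,Z_t^*)\le F(Z_t,Z^*_{t-1})=F(Z_{t-1},Z^*_{t-1})+\frac{Z_t-Z_{t-1}}{\sqrt{Z^*_{t-1}}}.$$
Sum over $t$. □

### Proof of Theorem 1

There are at most $2dT$ candidates, indexed by $\alpha$. We drop this index from their variables. Each candidate has $a_t^2\le1/(4L)$ and $\sum_ta_t^2\le1$. Thus $|\eta\xi_t|\le1/4+1/16$, and the evidence stays positive. The evidence does not depend on the thresholds.

For a candidate whose sign agrees with that of $u_i$, let $c_\alpha$ be $|u_i|$ times the self-weight of its epoch. Let $c_\alpha=0$ for the others. Then $\langle u,x_t\rangle=\sum_\alpha c_\alpha a_t$. The self-weights grow geometrically, so $\sum_\alpha c_\alpha\le4\|u\|_X$.

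If a record is below the cap, then $0\le W_t\le B$. If it is at the cap, then $W_t$ is deterministic. In both cases $\operatorname{Var}W_t\le B\bar W_t$. Independence, smoothness and convexity now give
$$\mathbb E\,\ell_t(\hat y_t)-\ell_t(\langle u,x_t\rangle)\le g_t(\bar y_t-\langle u,x_t\rangle)+B\sum_\alpha\bar W_ta_t^2.$$
With $G_\alpha=-\sum_tg_ta_t$, this yields
$$\mathbb E\,R_T(u)\le\sum_\alpha\Big(c_\alpha G_\alpha-\sum_t\bar W_t\xi_t\Big).$$

By Lemma 1 and $Z_T^*\le\epsilon^{-2}$,
$$\sum_t\bar W_t\xi_t=\lambda\epsilon\sum_t\frac{Z_t-Z_{t-1}}{\sqrt{Z^*_{t-1}}}\ge\lambda\epsilon\sqrt{Z_T^*}+\lambda\epsilon^2Z_T-2\lambda\epsilon.$$
A candidate ever receives a nonzero weight with probability at most $\epsilon\sqrt{Z_T^*}$. Since $4\lambda\epsilon dT\le1$, we obtain
$$\mathbb E\big[R_T(u)+\lambda|S_T|\big]\le1+\sum_\alpha\big(c_\alpha G_\alpha-\lambda\epsilon^2Z_T\big).\tag{2}$$

Taking $u=0$ in (2) bounds the expected loss plus admission costs by $T+1$. The losses are nonnegative, so the theorem follows whenever $\|u\|_X>T$. We may thus assume $\|u\|_X\le T$, which gives $c_\alpha/B\le8T\le e^L$.

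We have $\xi_t^2\le2a_t^2+2B^2a_t^4\le3\lambda a_t^2$. Using $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, we get
$$\ln Z_T\ge\eta G_\alpha-\eta B-3\lambda\eta^2=\eta G_\alpha-L.$$
For $c_\alpha>0$, maximizing over $Z_T>0$ gives
$$c_\alpha G_\alpha-\lambda\epsilon^2Z_T\le\frac{c_\alpha}{\eta}\Big(L+\ln\frac{c_\alpha}{B\epsilon^2}\Big)\le\frac{4Lc_\alpha}{\eta}=8\sqrt{\lambda L}\,c_\alpha.$$
The terms with $c_\alpha=0$ are negative. Substitute into (2). □

### Proof of Theorem 2

*(a)* The distributions $\pi_t^j$ are deterministic. Put
$$D_j=\sum_t\langle\pi_t^j,l_t\rangle-\min_i\sum_tl_{t,i}.$$
We show by induction that $D_j\le\Lambda/\eta_j$. For $j=0$ this follows from $D_0\le T$.

Suppose that stage $j$ never freezes. Then $Z_{T,i}\le(N(\Lambda+2))^2$ for every $i$. Using $\ln(1+z)\ge z-z^2$ and $\eta_j^2T\le\ln N$, we get
$$\eta_jD_j\le2\ln(N(\Lambda+2))+\ln N\le\Lambda.$$

Suppose instead that it freezes after round $\tau$. For $t\le\tau$, the definition of $\pi_t^j$ gives
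$$\sum_iz_{t,i}\big(\langle\pi_t^j,l_t\rangle-l_{t,i}\big)=\langle\pi_t^{j-1}-\pi_t^j,l_t\rangle.$$
After round $\tau$, the two stages agree. Averaging Lemma 1 over the experts therefore gives
$$\eta_j(D_{j-1}-D_j)\ge\mu_\tau-2>\Lambda.$$
Since $D_{j-1}\le2\Lambda/\eta_j$, the induction is complete. Together with $D_J\le T$, this gives $D_J=O(\sqrt{T\ln N})$.

Next let $\tau$ be the last round in which stage $j$ is active. For $t\le\tau$, we have $z_{t,i}\le\sqrt{Z^*_{\tau-1,i}}/N$. These bounds sum over $i$ to $\mu_{\tau-1}\le\Lambda+2$. Since $\pi_t^j\le\pi_t^{j-1}+z_t$ entrywise,
$$\sum_i\max_t\pi^J_{t,i}\le1+J(\Lambda+2).$$

The minimizer of $E_i/\pi^J_{t,i}$ has law $\pi_t^J$, and the minimum is a standard exponential variable. With probability at least $1-1/T$, all $T$ minima are at most $2\ln T$. In that case every minimizer lies in
$$\{i:E_i\le2\ln T\cdot\max_t\pi^J_{t,i}\}.$$
The size of this set is a sum of independent indicators with mean at most $\nu=2(1+J(\Lambda+2))\ln T$. It exceeds $3\nu$ with probability at most $e^{(e-4)\nu}\le1/T$. Hence the limit in step 2 adds at most 2 to the expected regret. Finally, $3\nu=O(\ln N\ln^2T)$.

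*(b)* Take as experts the vectors in $\mathcal U_k$ whose entries are multiples of $1/(kT)$. There are at most $(d(2kT+1))^k$ of them. Rounding $u\in\mathcal U_k$ toward zero changes its total loss by at most 1. Each expert that is followed adds at most $k$ features. Apply (a). □

## Appendix B: Proof of Theorem 3

Throughout, $d$ is sufficiently large, and implied constants depend only on $c$.

### Parameters

Let $\kappa=\min\{k,(\ln d)^c\}$ and $h=\lceil2c\rceil+1$. By Bertrand's postulate, there is a prime $q$ such that
$$k_0:=hq^{h-1}\in[2^{-h}\kappa,\ \kappa].$$
Then $(\ln d)^{\Omega(1)}\le q\le\sqrt{\ln d}$. Set
$$M=\lceil\kappa^2\ln d\rceil,\qquad s=\lceil2\log_2M\rceil+1,\qquad r=\Big\lfloor\frac{q}{4(h+1)s^2}\Big\rfloor,$$
$$m=\Big\lfloor\frac{\ln d}{2rs^h\ln q}\Big\rfloor,\qquad n=mr^h.$$

Since $s=O(\ln\ln d)$, both $r$ and $m$ are at least 1. Moreover, $\ln d/(4s^h\ln q)\le mr\le\ln d$ and $r^{h-1}=\Omega(\kappa/s^{2h-2})$. Therefore
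$$\frac{\kappa\ln d}{(\ln\ln d)^{O(1)}}\le n\le k_0\ln d,\qquad nk_0\le M.\tag{3}$$

### The linear system

A *line* is an axis-parallel line in $\mathbb F_q^h$. There are $k_0$ lines. Let $P=(P_1,\dots,P_m)$ be a tuple of polynomials over $\mathbb F_q$ in $h$ variables, each of degree less than $rs$ in every variable. The *jet* of $P$ at a point $p$ is the array
$$\big(\partial^aP_\nu(p)\big)_{\nu\le m,\ a\in\{0,\dots,s-1\}^h}.$$

A *label* for a line $A$ in direction $i$ is any array $f=(f_{\nu,a})$ of univariate polynomials of degree less than $rs$. It is indexed by $\nu\le m$ and by the multi-indices $a$ above that have $a_i=0$. Its jet $J_p(f)$ at $p\in A$ is the array whose $(\nu,a)$ entry is the $a_i$-th derivative of $f_{\nu,a'}$ at $p_i$. Here $a'$ is $a$ with its $i$-th entry set to zero.

The tuple $P$ induces the label $f_{\nu,a}=(\partial^aP_\nu)|_A$ on each line $A$. The jets of these labels agree with the jets of $P$.

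A *feature* is a pair $(A,f)$ of a line and a label. There are $k_0q^{mrs^h}\le k_0\sqrt d$ features. Let $v$ be a real vector indexed by them. For each point $p$, each unordered pair of distinct lines $A,A'$ through $p$, and each possible jet $j$, impose the *consistency equation*
$$\sum_{f:\,J_p(f)=j}v(A,f)-\sum_{f:\,J_p(f)=j}v(A',f)=0.\tag{4}$$
Write $\operatorname{err}(v)$ for the largest absolute value of a left side of (4).

Let $v^P$ be the indicator vector of the labels induced by $P$. It has $k_0$ nonzero entries and satisfies every equation (4).

### Small sets support few solutions

For a set $U$ of labels on one line, let $\operatorname{col}(U,p)$ count the members of $U$ that share their jet at $p$ with another member. This count can only increase when $U$ is enlarged.

**Lemma 2.** *If $|U|\le M$ and $p$ is uniform on the line, then*
$$\mathbb E\operatorname{col}(U,p)\le\frac{|U|}{2(h+1)}.$$

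*Proof.* Choose a basis of the extension field $\mathbb K$ of degree $ms^{h-1}$ over $\mathbb F_q$. A label then becomes a single polynomial $f\in\mathbb K[X]$ of degree less than $rs$. Identifying the line with $\mathbb F_q$, its jet at $p$ is $(f(p),\dots,f^{(s-1)}(p))$.

We first show that every nonempty $U$ has a member that collides with other members at no more than $rs^2$ points.

For a multilinear $Q\in\mathbb K[Y_0,\dots,Y_{s-1}]$, write $Q[f]=Q(f,f',\dots,f^{(s-1)})$. This polynomial has degree less than $rs^2$. Requiring $Q[f]=0$ for all $f\in U$ imposes at most $Mrs^2\le M^2<2^s$ linear conditions on the $2^s$ coefficients of $Q$. So a nonzero solution exists, and it is not constant.

Choose a nonzero solution whose highest variable $Y_j$ has the least possible index. Write $Q=Q_0+Y_jQ_1$, where $Q_0$ and $Q_1\ne0$ involve only earlier variables. By minimality, $Q_1[f]\ne0$ for some $f\in U$.

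Let $p$ be a point with $Q_1[f](p)\ne0$. Suppose that another $g\in U$ has the same jet as $f$ at $p$. Let $\mu$ be the order to which $f-g$ vanishes there. Since $\mu<rs\le q$, the derivative $(f-g)^{(i)}$ vanishes to order exactly $\mu-i$ for $i\le\mu$. In particular, $\mu\ge s$. Now
$$0=Q[f]-Q[g]=(Q_0[f]-Q_0[g])+g^{(j)}(Q_1[f]-Q_1[g])+(f-g)^{(j)}Q_1[f].$$
The first two terms vanish at $p$ to order greater than $\mu-j$. The last vanishes to order exactly $\mu-j$, which is a contradiction. Thus $f$ collides only at roots of $Q_1[f]$, proving the claim.

Remove such members one at a time. This orders $U$ so that each member collides with a later one at no more than $rs^2$ points. In any group of two or more labels with equal jets, all but the last collide with a later member, and these are at least half of the group. Hence
$$\sum_p\operatorname{col}(U,p)\le2rs^2|U|.$$
Divide by $q\ge4(h+1)rs^2$. □

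Put $\Gamma=M^{(h+1)(1+4\ln M)}$.

**Lemma 3.** *Every set $S$ of at most $M$ features has a subset $S_0$, with $|S_0|\le4|S|/k_0$, such that every $v$ supported on $S$ and vanishing on $S_0$ satisfies*
$$\|v\|_\infty\le\Gamma\operatorname{err}(v).$$

*Proof.* We grow $S_0$ while shrinking a set $U\subseteq S$. We maintain a number $H\ge1$ with the following property. If $v$ is supported on $S$ and vanishes on $S_0$, then its entries outside $U$ are at most $H\operatorname{err}(v)$ in absolute value. Initially $U=S$, $S_0=\emptyset$ and $H=1$. Write $U_A$ for the part of $U$ on line $A$.

Two operations preserve this property.

- *Seeding* a line $A$ moves $U_A$ from $U$ into $S_0$.
- *Peeling* removes, simultaneously, every feature that is the only member of $U$ in some equation (4). That equation bounds its entry by $(1+(M-1)H)\operatorname{err}(v)$. So it suffices to multiply $H$ by $M$.

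Let $U'$ be the result of peeling $U$. If the lines $A$ and $A'$ both contain $p$, then
$$|U'_{A'}|\le|U_A|+\operatorname{col}(U_{A'},p).\tag{5}$$
This is immediate if $A=A'$. Otherwise, consider the labels in $U_{A'}$ that have no collision at $p$. Their jets are distinct, and each survives only if some label in $U_A$ has the same jet. This proves (5).

Now seed a uniformly random line $A_0$ and peel $h+1$ times. Call the result $U^+$. To estimate its size, we construct a random walk on the lines.

Choose independent uniform points $p_1$ and $p_{h+1}$. Let $A_0$ and $A_{h+1}$ pass through them, respectively, in independent uniform directions. Go from $p_1$ to $p_{h+1}$ by replacing the coordinates one at a time, in a uniformly random order. Step $i$ goes from $p_i$ to $p_{i+1}$ along the line $A_i$ in the direction of the replaced coordinate.

For $1\le i\le h+1$, we have $p_i\in A_{i-1}\cap A_i$, and $(A_i,p_i)$ is a uniform line with a uniform point on it. Also, $A_{h+1}$ is uniform and independent of $A_0$, and hence of $U^+$. Apply (5) along the walk, starting from the empty set on $A_0$. By the monotonicity of $\operatorname{col}$ and Lemma 2,
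$$\frac{\mathbb E|U^+|}{k_0}=\mathbb E|U^+_{A_{h+1}}|\le\sum_{i=1}^{h+1}\mathbb E\operatorname{col}(U_{A_i},p_i)\le\frac{|U|}{2k_0}.$$

Since $\mathbb E|U_{A_0}|=|U|/k_0$, some choice of $A_0$ satisfies
$$|U^+|+\frac{k_0}{4}|U_{A_0}|\le\frac34|U|.$$
Make this choice and repeat. The set $U$ is empty after at most $1+4\ln M$ repetitions, so $H\le\Gamma$. Each repetition adds at most $4(|U|-|U^+|)/k_0$ features to $S_0$. These amounts sum to at most $4|S|/k_0$. □

### The stream

Take $b=\lfloor k/k_0\rfloor$ copies of the system on disjoint sets of features. They use at most $k\sqrt d\le d$ features, and the remaining features are always zero. In each copy, draw $P$ independently and uniformly. Let $u$ be the concatenation of the vectors $v^P$, divided by $bk_0$. Then $u\in\mathcal U_k$.

Fix a copy, and number the pairs $(p,\nu)\in\{1,\dots,r\}^h\times\{1,\dots,m\}$ by $\tau=1,\dots,n$. *Hint* $\tau$ is the block $(\partial^aP_\nu(p))_a\in\mathbb F_q^{s^h}$. By Hermite interpolation in each variable, the map from $P$ to its $n$ hints is a bijection. The hints are therefore independent and uniform.

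For the pair $(p,\nu)$ numbered $\tau$, let $A$ be the line through $p$ in direction 1. Let $F_\tau$ consist of the features $(A,f)$ for which the $\nu$-th block of $J_p(f)$ equals hint $\tau$. Let $\phi_\tau(v)$ be the sum of the entries of $v$ on $F_\tau$. Then $\phi_\tau(v^P)=1$.

The system $\mathcal E_\tau$ consists of the equations (4), together with
$$\phi_1(v)=1,\ \dots,\ \phi_\tau(v)=1.$$
Write its equations as $\langle a_e,v\rangle=\beta_e$. All coefficients lie in $\{0,\pm1\}$, and each feature occurs in at most $hq+n\le2M$ equations.

The copies are presented one after another. Each has $n$ phases of $\lfloor T/(bn)\rfloor$ rounds. This length is positive, since $bn\le k\ln d\le T$. Any leftover rounds have zero inputs and labels.

In each round of phase $\tau$, draw fresh independent standard Gaussians $\gamma_e$. With $\theta=1/(4M)$, put
$$x=\theta\sum_{e\in\mathcal E_\tau}\gamma_ea_e,\qquad y=\frac{\theta}{bk_0}\sum_{e\in\mathcal E_\tau}\gamma_e\beta_e=\langle u,x\rangle.$$
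If $\|x\|_\infty>1$, replace the pair by $(0,0)$. Each entry of $x$ has variance at most $1/(8M)$, so replacement has probability at most $2de^{-4M}\le0.1$. Every resulting sequence is $k$-noiseless. The data before phase $\tau$ depend on this copy's $P$ only through its first $\tau-1$ hints.

### Bounding the loss

For a given copy, let $S^\tau$ be the set of its features that have been admitted by the last round of phase $\tau$. Define
$$\delta_\tau^2=\min_{\operatorname{supp}(v)\subseteq S^\tau}\ \sum_{e\in\mathcal E_\tau}(\langle a_e,v\rangle-\beta_e)^2.$$
Call the copy *good* if both of the following hold:

1. $|S^n|<nk_0/4$.
2. $F_\tau\cap S^{\tau-1}=\emptyset$ for $2\le\tau\le n$.

*Step 1: at least half of the copies are good in expectation.* By (3), for large enough $C$, the hypothesis of the theorem gives
$$\mathbb E|S_T|\le kn/32\le bnk_0/16.$$
So the expected number of copies violating condition 1 is at most $b/4$.

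Given the history before phase $\tau$, any fixed feature belongs to $F_\tau$ with probability at most $q^{-s^h}\le M^{-4}$. Thus the event that $|S^{\tau-1}|\le M$ and $F_\tau\cap S^{\tau-1}\ne\emptyset$ has probability at most $M^{-3}$. By (3), the probability that condition 1 holds and condition 2 fails is at most $nM^{-3}\le1/4$.

*Step 2: every good copy has a phase with $\delta_\tau\ge\delta:=1/(5M^2\Gamma)$.* Suppose not, and let $v_1,\dots,v_n$ attain the minima. Then
$$|\phi_\sigma(v_\tau)-1|\le\delta\quad(\sigma\le\tau),\qquad \phi_\sigma(v_\tau)=0\quad(\sigma>\tau),\tag{6}$$
where the second statement follows from condition 2.

Apply Lemma 3 to $S^n$. By condition 1, the resulting set $S_0$ has fewer than $n$ elements. Hence some combination $v=\sum_\tau z_\tau v_\tau$, with $\max_\tau|z_\tau|=1$, vanishes on $S_0$.

We have $\operatorname{err}(v)\le n\delta$, so $\|v\|_\infty\le\Gamma n\delta$. Since $v$ has at most $M$ nonzero entries, $|\phi_\sigma(v)|\le M\Gamma n\delta$ for every $\sigma$. By (6),
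$$\Big|\sum_{\tau\ge\sigma}z_\tau\Big|\le M\Gamma n\delta+n\delta\le\frac25\qquad\text{for every }\sigma.$$
Subtracting consecutive sums gives $|z_\sigma|\le4/5$ for every $\sigma$, a contradiction.

*Step 3: a residual forces a loss.* Consider a round $t$ of phase $\tau$. Condition on the polynomials, the past, and the learner's random choices. This fixes $S_t$.

For the Gaussian pair before replacement, the law of $y$ given the entries of $x$ in $S_t$ is normal. Its variance $\omega_t^2$ is the least mean square error of a linear prediction from those entries. The features of other copies are zero in this round, and the vocabulary only grows. Therefore, on every run,
$$\omega_t\ge\frac{\theta\delta_\tau}{bk_0}\ge\frac{\theta\delta_\tau}{k}.$$

A normal variable is at least half a standard deviation away from any given number with probability greater than $0.6$. Allowing for replacement, $|\hat y_t-y_t|\ge\omega_t/2$ with probability at least $1/2$. The conditional expected loss is thus at least $\omega_t^2/32$.

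Sum over all rounds and use Steps 1 and 2. The expected total loss is at least
$$\frac b2\Big\lfloor\frac{T}{bn}\Big\rfloor\frac{\theta^2\delta^2}{32k^2}\ge\frac{T\theta^2\delta^2}{128\,nk^2}\ge T\,k^{-2}e^{-C(\ln\ln d)^2}.$$
The last inequality uses $\ln M=O(\ln\ln d)$ and $\ln\Gamma=O((\ln\ln d)^2)$.

The stream was drawn independently of the learner's random choices. Hence some fixed $k$-noiseless sequence has at least this expected loss. □
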